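# Linear Bandits with Feature Feedback: How Noticeable Must a Feature Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit with feature feedback, the user returns a reward and may also mark features that influenced it. Existing theory assumes that every relevant feature, however weak or rare, is marked at some minimum rate. This paper asks what the marks are worth when a feature is noticed only to the extent that it affects the reward. Suppose a feature that contributes $z$ is marked with probability at least $\phi(z)$. Whenever $\phi$ grows at most quadratically, we show that the minimax regret with $k$ relevant features out of $d$ is, up to logarithmic factors,

$$\min\Big\{T,\ k\sqrt T+\sup_{z>0}\min\Big\{kTz,\ \frac{dz}{z^2+\phi(z)}\Big\}\Big\}.$$

For $\phi(z)\propto z^\alpha$ there are two transitions. The cost of the ambient dimension is bounded in $T$ for $\alpha\le1$, grows like $T^{1-1/\alpha}$ for $1<\alpha<2$, and is as large as with no marks for $\alpha\ge2$. If each relevant feature that is present is marked with probability $q$, the cost levels off at $d/\sqrt q$, although testing every feature takes $d/q$ rounds. For arbitrary nondecreasing $\phi$ the formula is correct within a factor $\sqrt k$, and a user with a perception threshold can force this factor.

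## 1 Introduction

In a stochastic linear bandit, playing the action $x_t\in\mathbb R^d$ yields the reward

$$y_t=x_t^\top\theta+\eta_t, \tag{1}$$

where $\theta$ is unknown and $\eta_t$ is noise. If only $k$ coordinates of $\theta$ are nonzero, the minimax regret is of order $\sqrt{dkT}$. A learner who is told these coordinates pays only $k\sqrt T$.

Oswal, Bhargava and Nowak (2019) proposed to close this gap by letting the user mark relevant features. Their algorithm, FF-OFUL, has regret $\tilde O(k\sqrt T+1/p^2)$ under a *discoverability* assumption: a uniformly random action reveals each relevant feature with probability at least $p$. The parameter $p$ is set by the least noticeable feature. A single feature of negligible weight, which the user has no reason to notice, can therefore make the guarantee vacuous.

We instead tie the chance of a mark to the feature's *contribution* $|\theta_jx_{tj}|$, through a nondecreasing *salience function* $\phi$. Features that are hard to discover are then also the ones that matter least. The question is how these two effects balance.

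An obvious strategy is to test each feature repeatedly, discard the unmarked ones, and run a linear bandit on the rest. It loses in two ways.

1. The tests ignore the rewards. At constant salience $q$ they can cost $d/q$, whereas the optimal cost is at most $d/\sqrt q$.
2. The discarded features still affect the rewards. They act as model misspecification, which regression on the marked features can amplify by $\sqrt k$.

Our algorithm avoids both losses whenever $\phi(z)/z^2$ is nonincreasing, and we prove a matching lower bound for all $2\le k\le d$ and all $T$. Without this condition on $\phi$, the second loss can be unavoidable for every algorithm.

We also determine the cost of $k'$ wrongly marked features. The term $k\sqrt T$ becomes $\sqrt{k(k+k')T}$, compared with $(k+k')\sqrt T$ for FF-OFUL.

### 1.1 Motivating Application

A reader rates articles and highlights the words behind each rating. She can only highlight words that occur in the article. She is also more likely to highlight a word that decided the rating than one that barely moved it. The designer of the interface wants to know how sensitive the highlighting must be before it is worth collecting. Our results say that, in the worst case, marks help on effects of size $z$ when these are reported with probability well above $z^2$.

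### 1.2 Definitions

The action set $\mathcal X\subset[-1,1]^d$ is fixed and finite, and may have any size. We assume $\theta\in[-1,1]^d$ and $|x^\top\theta|\le1$ on $\mathcal X$. Given $x_t$ and all earlier observations, $\eta_t$ is centered and $1$-sub-Gaussian. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}x^\top\theta-x_t^\top\theta\Big).$$

We write $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log(dT)$.

### 1.3 Related Work

The rate $d\sqrt T$ for linear bandits is due to Dani et al. (2008); see also Abbasi-Yadkori et al. (2011). For sparse parameters, Abbasi-Yadkori et al. (2012) obtained $\tilde O(\sqrt{dkT})$, and Lattimore and Szepesvári (2020, Section 24.3) give a matching lower bound. Better dependence on $d$ is possible for well-conditioned action sets (Hao et al., 2020; Jang et al., 2022). We make no such assumption.

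The closest work is Oswal et al. (2019). Their experiments mark each relevant feature of the played action with a fixed probability, which is our case of constant salience. Their theory uses discoverability, and their lower bound is the known-support bound $k\sqrt T$. Feature feedback in classification was studied by Poulis and Dasgupta (2017) and Dasgupta et al. (2018). Dasarathy et al. (2026) consider a different discovery problem, in which coordinates of the actions are hidden. We know of no earlier minimax analysis in which marks depend on contributions.

Several of our tools are borrowed. Phased elimination and the block construction for lower bounds are from Lattimore and Szepesvári (2020, Chapters 22 and 24). Our potential function is the $D_s$-criterion of optimal design (Kiefer, 1961), and our covering argument uses Maurey's sampling method (Pisier, 1981). The amplification of misspecification by nearly orthogonal vectors is due to Du et al. (2020) and Lattimore et al. (2020); Dong and Yang (2023) treat sparse misspecified models. Theorem 4 realizes their mechanism inside an exactly linear sparse model.

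## 2 Model for Feature Feedback

In round $t$ the learner observes $y_t$ and a set $\mathcal I_t\subseteq[d]$ of marked features. Feature $j$ is *relevant* if $\theta_j\ne0$.

**Assumption 1 (Sparsity).** At most $k$ features are relevant, where $2\le k\le d$.

**Assumption 2 (Salience).** There is a nondecreasing $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=0$ such that, for all $j$ and $t$,

$$\mathbb P(j\in\mathcal I_t\mid\text{past},x_t)\ge\phi(|\theta_jx_{tj}|).$$

This assumption replaces discoverability, and it is only a lower bound. Marks may be correlated with one another and with the current reward.

**Assumption 3 (Noise).** At most $k'\le d-k$ distinct irrelevant features are ever marked. We put $r=k+k'$.

We call $\phi$ *subquadratic* if $\phi(z)/z^2$ is nonincreasing on $(0,\infty)$. This includes every concave $\phi$, and $\phi(z)=q\min\{z,1\}^\alpha$ for $z>0$ with $0\le\alpha\le2$.

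The learner knows $\mathcal X,k,k',\phi$ and $T$. The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $\mathbb E R_T$ over all action sets, parameters, noise laws and users satisfying the assumptions. It is governed by

$$\Psi(n)=\sup_{z>0}\min\Big\{knz,\ \frac{dz}{z^2+\phi(z)}\Big\}. \tag{2}$$

The function $\Psi$ is nondecreasing, and $\min\{n,d/2\}\le\Psi(n)\le\sqrt{dkn}$.

## 3 Algorithm

The algorithm eliminates actions in phases. Fix $\delta\in(0,1]$ and let $L=\log(8dT/\delta)>2$. Each phase has an active set $\mathcal A$ and a budget $n\ge4dL$.

We start from a standard greedy design, which requires no plays. **Design**$(\mathcal A,n)$ initializes $G=I/k$. It then repeats the following $n$ times: choose $a\in\mathcal A$ maximizing $\|a\|_{G^{-1}}$, append $a$ to a list $\mathcal G$, and add $aa^\top$ to $G$.

The next routine treats the absence of a mark as evidence that a weight is small. It maintains a list of actions $\mathcal D$, a marked set $\mathcal M$ with complement $\mathcal U$, and precisions $\Lambda=\operatorname{diag}(\lambda_j)$. The intended meaning is $|\theta_j|\lesssim\lambda_j^{-1/2}$. From the current state, define

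$$V=\Lambda+\sum_{a\in\mathcal D}aa^\top,\qquad Q=V^{-1}-(V_{\mathcal U\mathcal U})^{-1},\qquad w_j=1+\frac dr\lambda_jQ_{jj},$$

where the second inverse is padded with zeros. The matrix $Q$ is positive semidefinite. It is the part of the uncertainty that would vanish if the marked weights were known.

Let $\mathcal J=\{j\in\mathcal U:\lambda_j<dn\}$, and set

$$g_j(x)=\frac{\mathbf 1\{j\in\mathcal J\}}{L}\,\phi\Big(\frac{|x_j|}{\sqrt{\lambda_j}}\Big),\qquad \sigma(x)=\frac{\|x\|_Q^2}{r}+\frac1d\sum_jw_jg_j(x).$$

The weights $w_j$ direct extra tests toward unmarked features that could be confused with marked ones.

> **Algorithm 1: Probe**$(\mathcal A,n,\mathcal G)$
>
> 1. Set $\mathcal D=\mathcal G$, $\mathcal M=\emptyset$ and $\Lambda=I$.
> 2. While some $x\in\mathcal A$ has $\sigma(x)>6L/n$:
>    - (a) Play $x$, append it to $\mathcal D$, and multiply each $\lambda_j$ by $1+g_j(x)$.
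>    - (b) Add the newly marked features to $\mathcal M$ and reset their $\lambda_j$ to $1$.

The main algorithm uses the quantities

$$\epsilon=\frac{6L^2\big(\Psi(n)+\sqrt{krn}\big)}{n},\quad \gamma=\frac{6dL^2}{n},\quad z_0=\frac{\gamma}{2\epsilon},\quad \nu=\frac{n\epsilon^2}{d},\quad\rho=\frac{\epsilon}{\sqrt k}. \tag{3}$$

After Probe stops, let $b_j(x)=|x_j|\sqrt{w_j/\lambda_j}$ for $j\in\mathcal J$. Let $\bar x$ be obtained from $x$ by setting to zero the coordinates $j\in\mathcal J$ with $\epsilon/k<b_j(x)\le z_0$.

> **Algorithm 2: Salience Elimination**
>
> Set $\mathcal A=\mathcal X$. If $|\mathcal X|>e^{2kL}$, keep only one maximizer of $x^\top\theta'$ for each $k$-sparse $\theta'\in[-1,1]^d$ with entries in $(kT)^{-1}\mathbb Z$.
>
> For $n=\lceil4dL\rceil,\,2\lceil4dL\rceil,\,4\lceil4dL\rceil,\dots$, until $T$ rounds have been played:
>
> 1. Compute $(\mathcal G,G)$ by Design$(\mathcal A,n)$ and run Probe$(\mathcal A,n,\mathcal G)$.
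> 2. Play each entry $a$ of $\mathcal D$ once, obtaining a fresh reward $y_a$. Set
> $$\check\theta=G^{-1}\sum_{a\in\mathcal G}y_aa,\qquad \hat\theta=V^{-1}\sum_{a\in\mathcal D}y_aa.$$
> 3. If $\nu\ge k$, set $\hat\mu(x)=x^\top\check\theta$. Otherwise choose a maximal set of centers $\mathcal C\subseteq\mathcal A\cup\{0\}$ that contains $0$ and has $\|\bar v-\bar v'\|_{V^{-1}}>7\rho$ for distinct $v,v'\in\mathcal C$. Assign to each $x\in\mathcal A$ a center $v$ minimizing $\|\bar x-\bar v\|_{V^{-1}}$, with fixed tie-breaking, and set
> $$\hat\mu(x)=v^\top\check\theta+(\bar x-\bar v)^\top\hat\theta. \tag{4}$$
> 4. Keep the actions with $\hat\mu(x)\ge\max_{\mathcal A}\hat\mu-2\xi$, where $\xi=40L\epsilon$.

A phase with $n>T$ simply plays active actions until time runs out. The number of arithmetic operations and evaluations of $\phi$ and $\Psi$ is polynomial in $|\mathcal X|$, $d$ and $T$.

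## 4 Regret Analysis

This section states the bounds and explains the main argument. Complete proofs are in the appendices.

### 4.1 Regret Bound for Algorithm 2

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\phi$ is subquadratic. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$R_T\le CL^4\Big(\sqrt{k(k+k')T}+\Psi(T)\Big).$$

The first term is the cost of learning among the marked features. The second is the cost of searching the rest. One play gives information of order $z^2$ about a contribution of size $z$ through the reward, and of order $\phi(z)$ through the marks. Searching $d$ features at this scale costs $dz/(z^2+\phi(z))$, while ignoring $k$ such contributions costs $kTz$. Formula (2) takes the cheaper option at the worst scale.

#### 4.1.1 Proof Sketch of Main Result

It suffices to estimate every active reward to accuracy $\tilde O(\epsilon)$ in $O(n)$ rounds. A potential argument shows that Probe stops within $n$ rounds, even though the marked set changes as it runs (Lemma 3). Its final precisions give valid bounds on the weights (Lemma 4).

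The unmarked part of each action then splits into three pieces (Lemma 5): at most $\nu$ large coordinates, medium coordinates with small $\ell_1$ norm, and small coordinates with small $\ell_2$ norm. The medium piece can be dropped at cost $O(\epsilon)$. What remains of the action set can be covered by $e^{O(L\nu)}$ balls of radius $O(\epsilon/\sqrt k)$ in the $V^{-1}$ norm (Lemma 6).

The two terms of (4) match this structure. There are few enough centers for $\check\theta$ to estimate all their rewards. The differences from the centers are short enough to absorb the $\sqrt k$ factor in the error of $\hat\theta$.

**Lower bound.** Both terms of Theorem 1 are necessary, whatever the salience function.

**Theorem 2.** *For every $\phi$,*

$$R_T^*\ge c\min\Big\{T,\ \sqrt{k(k+k')T}+\Psi(T)\Big\}.$$

Taking $\delta=1/T$ in Theorem 1 and using $R_T\le2T$ gives the minimax rate.

**Corollary 1.** *For every subquadratic $\phi$,*

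$$R_T^*=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{k(k+k')T}+\Psi(T)\Big\}\Big),$$

*with constants that do not depend on $\phi$.*

### 4.2 Beyond Subquadratic Salience

For general $\phi$ the formula holds within a factor $\sqrt r$.

**Theorem 3.** *For every $\phi$, a variant of Algorithm 2 satisfies $R_T\le CL^4\sqrt r\,\Psi(T)+CL^4\sqrt{krT}$ with probability at least $1-\delta$.*

For $k'=0$ the extra factor cannot be improved in general. Consider a user who reliably reports every contribution above a threshold $\tau$. The unreported features change each reward by at most $k\tau$, so one might expect them to cost at most $k\tau T$. They can cost more, because they can cancel the signal that would reveal the weights of the *reported* features.

**Theorem 4.** *Let $\phi(z)=\mathbf 1\{z>\tau\}$ with $\tau>0$, and let $k'=0$ and $d\ge2k$. Then $\Psi(T)\le\max\{k\tau T,d/2\}$, but*

$$R_T^*\ge c\min\Big\{T,\ \frac{k^{3/2}\tau T}{\sqrt{\log d}},\ \sqrt{\frac{dT}{k}}\Big\}.$$

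## 5 Examples

We evaluate the bounds for three kinds of user, taking $k'=0$ and $T\ge d$.

### 5.1 Power-Law Salience

Let $\phi(z)=q\min\{z,1\}^\alpha$ for $z>0$, with $0<q\le1$. Then $R_T^*=\tilde\Theta(\min\{T,k\sqrt T+\Psi(T)\})$, where:

| Exponent | Order of $\Psi(T)$ |
|---|---|
| $0\le\alpha\le1$ | $\min\{\sqrt{dkT},\ d\,q^{-1/(2-\alpha)}\}$ |
| $1<\alpha<2$ | $\min\{\sqrt{dkT},\ (d/q)^{1/\alpha}(kT)^{1-1/\alpha}\}$ |
| $\alpha\ge2$ | $\sqrt{dkT}$ |

To verify the table, note that values $z>1$ contribute at most $d$ to (2), while $z=1$ contributes at least $d/2$. Hence

$$\Psi(T)\asymp\sup_{0<z\le1}\min\{kTz,\ dz^{1-\alpha}/q,\ d/z\}.$$

For $\alpha\le1$ the first two terms are nondecreasing, and the supremum is attained at $z=\max\{\sqrt{d/(kT)},q^{1/(2-\alpha)}\}$. For $\alpha\ge1$ the last two are nonincreasing, and it is attained at $z=\min\{\sqrt{d/(kT)},(d/(qkT))^{1/\alpha}\}$. For $\alpha>2$ the regret upper bound follows from Theorem 1 with the zero salience function.

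Thus marks eventually recover the known-support rate $k\sqrt T$ for every $\alpha<2$. For $\alpha\ge2$ they give no polynomial improvement in the worst case.

### 5.2 Constant Salience

The case $\alpha=0$ is the user simulated by Oswal et al. (2019). The minimax regret is

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{dkT},\ k\sqrt T+\frac d{\sqrt q}\Big\}\Big).$$

If a relevant feature occurs in only one action, the discoverability parameter is $p=q/|\mathcal X|$. The additive term in the FF-OFUL bound is then $|\mathcal X|^2/q^2$, whereas ours does not depend on $|\mathcal X|$.

### 5.3 Threshold Salience

Take $d=k^4$, $T=k^6$ and $\tau=k^{-3}$. Then $k\sqrt T+\Psi(T)\le2k^4$, while Theorems 3 and 4 give $R_T^*=\tilde\Theta(k^{9/2})$. So Corollary 1 fails without a condition on $\phi$.

## 6 Conclusion

For subquadratic salience, the value of feature feedback is determined by comparing $\phi(z)$ with $z^2$ at each scale. For users with a sharp threshold, weak features can also conceal the effect of marked ones, at an additional cost of up to $\sqrt k$.

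Unlike FF-OFUL, our algorithm needs bounds on $k$ and $k'$ and a lower bound on the salience. We have not addressed adaptation to these quantities or changing action sets. The exact dependence on $k$ for each salience function that is not subquadratic also remains open.

## Appendix A: Proof of Theorem 1

We analyze one phase and then sum over phases. Until Section A.6, fix a phase with $4dL\le n\le T$, condition on the history before it, and regard it as running to completion. Put $s=\lfloor\nu\rfloor$. By (3),

$$\rho\ge6L^2\sqrt{r/n}. \tag{5}$$

The initial grid has at most $(d(2kT+1))^k\le e^{2kL}$ points, so $|\mathcal A|\le e^{2kL}$ throughout.

### A.1 Two standard facts

**Lemma 1.** *The output of Design satisfies $\|x\|_{G^{-1}}^2\le2dL/n\le1/2$ for all $x\in\mathcal A$.*

*Proof.* Let $\omega$ be the final maximum of $\|x\|^2_{G^{-1}}$. Since $G$ only increases, every step multiplies $\det G$ by at least $1+\omega$. Hadamard's inequality gives $n\log(1+\omega)\le d\log(1+kn)\le dL$. As $dL/n\le1/4$, the claim follows. ∎

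**Lemma 2.** *Fix $a_1,\dots,a_m,u\in\mathbb R^d$ and $\Lambda\succ0$ before observing $y_i=a_i^\top\theta+\zeta_i+\eta_i$, where $|\zeta_i|\le\zeta$. Let $V=\Lambda+\sum_i a_ia_i^\top$ and $\hat\theta=V^{-1}\sum_i y_ia_i$. With probability at least $1-2e^{-\beta}$,*

$$|u^\top(\hat\theta-\theta)|\le\|u\|_{V^{-1}}\big(\|\theta\|_\Lambda+\sqrt{2\beta}+\zeta\sqrt m\big).$$

*Proof.* We have

$$u^\top(\hat\theta-\theta)=-u^\top V^{-1}\Lambda\theta+\sum_i(u^\top V^{-1}a_i)(\eta_i+\zeta_i).$$

Also $\|\Lambda\theta\|_{V^{-1}}\le\|\theta\|_\Lambda$ and $\sum_i(u^\top V^{-1}a_i)^2\le\|u\|^2_{V^{-1}}$. Apply the sub-Gaussian tail bound to the noise and Cauchy–Schwarz to the other terms. ∎

### A.2 Bounding the number of probes

Let $E$ have columns $e_j$ for $j\in\mathcal M$, and let $H=E^\top V^{-1}E$. Block inversion gives

$$Q=V^{-1}EH^{-1}E^\top V^{-1}\succeq0,\qquad \Phi(V):=\log\det V-\log\det V_{\mathcal U\mathcal U}=-\log\det H.$$

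Empty determinants equal $1$. We claim that, for fixed $\mathcal M$,

$$0\preceq A\preceq V\quad\Longrightarrow\quad\Phi(V+A)-\Phi(V)\ge\tfrac12\operatorname{tr}(QA). \tag{6}$$

Indeed, $(1+b)^{-1}\le1-b/2$ on $[0,1]$, so $(V+A)^{-1}\preceq V^{-1}-\frac12V^{-1}AV^{-1}$. With $H'=E^\top(V+A)^{-1}E$, concavity of $\log\det$ gives

$$\log\det H'-\log\det H\le\operatorname{tr}\big(H^{-1}(H'-H)\big)\le-\tfrac12\operatorname{tr}(QA).$$

**Lemma 3.** *For any $\phi$, Probe stops after fewer than $n$ plays. At that point every $x\in\mathcal A\cup\{0\}$ satisfies*

$$\|x\|_Q^2\le\frac{6rL}{n},\qquad\sum_{j\in\mathcal J}w_j\,\phi\Big(\frac{|x_j|}{\sqrt{\lambda_j}}\Big)\le\gamma. \tag{7}$$

*Proof.* The inequalities follow from the stopping rule. Suppose Probe makes $n$ plays, and consider these first $n$ steps.

Step 2(a) adds $A=xx^\top+\operatorname{diag}(\lambda_jg_j(x))$ to $V$. Lemma 1 gives $xx^\top\preceq G/2\preceq V/2$, and $g_j\le1/2$, so $A\preceq V$. Moreover,

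$$\sigma(x)=\frac1r\operatorname{tr}(QA)+\frac1d\sum_jg_j(x). \tag{8}$$

We always have $1\le\lambda_j\le2dn\le e^L$, and $g_j=0$ once $j$ is marked. Since $g\le2\log(1+g)$ on $[0,1]$, each $g_j$ sums to at most $2L$ over the steps. The second term of (8) therefore sums to at most $2L$.

For the first term we track $\Phi$, which starts at $0$. Step 2(a) increases it by at least $\frac12\operatorname{tr}(QA)$. In step 2(b), process the new marks one at a time. Removing $j$ from $\mathcal U$ divides $\det V_{\mathcal U\mathcal U}$ by a Schur complement, which is at least $1$ because $V\succeq I$. This does not decrease $\Phi$. Resetting $\lambda_j$ then replaces $V$ by $V'=V-(\lambda_j-1)e_je_j^\top\succeq I$, and

$$\det V=\big(1+(\lambda_j-1)(V'^{-1})_{jj}\big)\det V'\le\lambda_j\det V'.$$

So each of the at most $r$ new marks lowers $\Phi$ by at most $L$.

After $n$ steps, $\mathcal D$ has $2n$ entries and $\lambda_j=1$ on $\mathcal M$. The inequalities of Fischer and Hadamard give

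$$\Phi\le\log\det V_{\mathcal M\mathcal M}\le r\log(1+2n)\le rL. \tag{9}$$

Hence $\operatorname{tr}(QA)$ sums to at most $4rL$, and $\sigma$ sums to at most $6L$. But each of the $n$ steps had $\sigma>6L/n$, a contradiction. ∎

### A.3 Unmarked features have small weights

**Lemma 4.** *For any $\phi$, with probability at least $1-ke^{-L}$, the final precisions satisfy $\lambda_j\theta_j^2\le6$ for all $j$. In particular, $\|\theta\|_\Lambda^2\le6k$.*

*Proof.* Fix a relevant $j$. Call a step *critical* if, at its start, $j\in\mathcal J$ and $\lambda_j\theta_j^2\ge1$. In a critical step $|\theta_jx_j|\ge|x_j|/\sqrt{\lambda_j}$, so $j$ is marked with conditional probability at least $Lg_j(x)$.

Let $S_t$ be the sum of $g_j$ over the critical steps among the first $t$. Since $(1-p)e^p\le1$, the process

$$e^{LS_t}\,\mathbf 1\{j\notin\mathcal M\text{ after step }t\}$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality it stays below $e^L$ with probability at least $1-e^{-L}$.

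Assume it does. If $j$ is marked, then $\lambda_j\theta_j^2\le1$ at the end. Otherwise the final sum satisfies $S<1$. Noncritical steps that change $\lambda_j$ precede all critical ones and leave $\lambda_j\theta_j^2\le2$. The critical steps multiply it by at most $e^S$, so it ends below $2e<6$. A union bound over the relevant features finishes the proof. ∎

### A.4 Covering the active set

In this section $\nu<k$, which by (3) implies $\epsilon/k<z_0$.

**Lemma 5.** *Let $b_j\ge0$ satisfy $\sum_j\phi(b_j)\le\gamma$. Call $j$ large if $b_j>z_0$, medium if $\epsilon/k<b_j\le z_0$, and small otherwise. Then:*

1. *At most $s$ indices are large.*
2. *The medium entries sum to at most $2\epsilon$.*
3. *If $\phi$ is subquadratic, the squares of the small entries sum to at most $2\rho^2$.*

*Proof.* For $z>\epsilon/k$ we have $knz>\Psi(n)$, so (2) forces $dz/(z^2+\phi(z))\le\Psi(n)\le d\epsilon/\gamma$. Equivalently, $z^2+\phi(z)\ge2zz_0$. Therefore

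$$\phi(z)\ge zz_0\qquad\text{for }\epsilon/k<z\le z_0. \tag{10}$$

Each large index has $\phi(b_j)\ge\phi(z_0)\ge z_0^2$, so there are at most $\gamma/z_0^2=4\epsilon^2/\gamma\le\nu$ of them. The medium entries sum to at most $\gamma/z_0=2\epsilon$.

For a small index and any $z$ as in (10), subquadraticity gives $\phi(b_j)\ge(b_j/z)^2\phi(z)\ge b_j^2z_0/z$. The squares thus sum to at most $2\epsilon z$. Let $z\downarrow\epsilon/k$. ∎

Now let $\phi$ be subquadratic. Since $w_j\ge1$, we have $\phi(b_j(x))\le w_j\phi(|x_j|/\sqrt{\lambda_j})$. By (7), Lemma 5 applies to $(b_j(x))_{j\in\mathcal J}$. Split $x$ by coordinates as

$$x=x^{\mathcal M}+x^{\rm lg}+x^{\rm med}+x^{\rm sm},$$

counting $\mathcal U\setminus\mathcal J$ as small. Then $\bar x=x-x^{\rm med}$. Coordinates in $\mathcal U\setminus\mathcal J$ have $\lambda_j\ge dn$, so

$$\|x^{\rm sm}\|^2_{\Lambda^{-1}}\le2\rho^2+1/n\le3\rho^2. \tag{11}$$

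On the event of Lemma 4, $|\theta_jx_j|\le\sqrt6\,b_j(x)$ for $j\in\mathcal J$, so

$$|(x-\bar x)^\top\theta|\le2\sqrt6\,\epsilon\le5\epsilon. \tag{12}$$

**Lemma 6.** *The set of centers satisfies $|\mathcal C|\le e^{3Ls}$. In particular, $\mathcal C=\{0\}$ if $s=0$.*

*Proof.* We give each $x\in\mathcal A\cup\{0\}$ two labels, and show that two centers cannot share both.

The first label approximates the medium part. Let $B=2\epsilon\sqrt{r/d}$. Since $w_j/\lambda_j\ge(d/r)Q_{jj}$, Lemma 5 gives

$$\sum_{j\text{ medium}}|x_j|\sqrt{Q_{jj}}\le B.$$

Define a random vector $Z$ as follows. For each medium $j$ with $Q_{jj}>0$, it equals $\operatorname{sign}(x_j)Be_j/\sqrt{Q_{jj}}$ with probability $|x_j|\sqrt{Q_{jj}}/B$. With the remaining probability it equals $0$. Then $\|Z\|_Q\le B$ and $\|\mathbb EZ-x^{\rm med}\|_Q=0$.

If $s\ge1$, the average of $s$ independent copies has expected squared $Q$-distance at most $B^2/s$ from $x^{\rm med}$. Take as the label a realization that achieves this bound. If $s=0$, take the label $0$. In both cases its $Q$-distance from $x^{\rm med}$ is at most

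$$\frac{B}{\sqrt{\max\{s,1\}}}\le B\sqrt{2/\nu}=\sqrt{8r/n}\le\rho.$$

Over all $x$, this label takes at most $(2d+1)^s$ values.

The second label is $x^{\rm lg}$ with its entries rounded to the nearest multiple of $1/(dn)$. It takes at most $(d(2dn+1))^s$ values. The number of label pairs is therefore at most $(9d^3n)^s\le e^{3Ls}$.

Suppose $x$ and $v$ share both labels, and put $u=\bar x-\bar v$. By (5) and (7),

$$\|u\|_Q\le\|x\|_Q+\|v\|_Q+\|x^{\rm med}-v^{\rm med}\|_Q\le4\rho.$$

Also $\|x^{\rm lg}-v^{\rm lg}\|_2\le1/\sqrt n\le\rho$. Since $V_{\mathcal U\mathcal U}\succeq\Lambda_{\mathcal U\mathcal U}\succeq I$, (11) gives

$$\|u_{\mathcal U}\|_{(V_{\mathcal U\mathcal U})^{-1}}\le\rho+2\sqrt3\rho\le5\rho.$$

By the definition of $Q$, $\|u\|^2_{V^{-1}}\le16\rho^2+25\rho^2<(7\rho)^2$. So $x$ and $v$ are not two distinct centers. ∎

### A.5 Accuracy of one phase

**Lemma 7.** *With probability at least $1-5de^{-L}$, we have $|\hat\mu(x)-x^\top\theta|\le\xi$ for all $x\in\mathcal A$.*

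*Proof.* Condition on the outcome of Probe and assume the event of Lemma 4. The lists, matrices, centers and assignments are now fixed, before the rewards of step 2 are drawn.

Suppose $s\ge1$, and fix a set of at most $e^{3Ls}$ elements of $\mathcal A\cup\{0\}$. Apply Lemma 2 to $\check\theta$ with regularizer $I/k$, $\zeta=0$ and $\beta=(3s+1)L\le4\nu L$. By Lemma 1, with probability at least $1-2e^{-L}$ every $v$ in this set satisfies

$$|v^\top(\check\theta-\theta)|\le\sqrt{2dL/n}\,\big(1+\sqrt{8\nu L}\big)\le6L\epsilon. \tag{13}$$

If $\nu\ge k$, then $|\mathcal A|\le e^{2kL}\le e^{3Ls}$, and (13) proves the lemma.

If $\nu<k$, let $v$ be the center of $x$. Maximality of $\mathcal C$ gives $\|\bar x-\bar v\|_{V^{-1}}\le7\rho$. From (4),

$$\hat\mu(x)-x^\top\theta=v^\top(\check\theta-\theta)+(\bar x-\bar v)^\top(\hat\theta-\theta)-(x-\bar x)^\top\theta+(v-\bar v)^\top\theta. \tag{14}$$

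By Lemma 6, the first term is zero if $s=0$ and is bounded by (13) otherwise. For the second, apply Lemma 2 with $\zeta=0$ and $\beta=(2k+1)L$, and take a union bound over $\mathcal A$. With probability at least $1-2e^{-L}$, its absolute value is at most

$$7\rho\big(\sqrt{6k}+\sqrt{6kL}\big)\le25L\epsilon.$$

By (12), the last two terms contribute at most $10\epsilon\le5L\epsilon$. The total is below $40L\epsilon$, and the failure probability is at most $(k+4)e^{-L}\le5de^{-L}$. ∎

### A.6 Proof of main result

At most $\log_2T\le\min\{T,2L\}$ phases have $n\le T$. By a union bound, Lemma 7 holds in all of them with probability at least $1-\delta$. Assume this event.

Some grid point $\theta'$ has $\|\theta-\theta'\|_1\le1/(2T)$. The best initially active action is therefore within $1/T$ of optimal, and measuring regret against it loses at most $1$ in total. Step 4 never removes this action, and every survivor is within $4\xi$ of it.

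A phase with budget $n$ lasts at most $4n$ rounds, by Lemma 3 if $n\le T$ and trivially otherwise. The first phase thus costs at most

$$\min\{2T,\,8\lceil4dL\rceil\}\le80L\,\Psi(T).$$

The phase following a completed phase with budget $n$ costs at most

$$8n\cdot4\xi\le CL^3\big(\Psi(n)+\sqrt{krn}\big)\le CL^3\big(\Psi(T)+\sqrt{krT}\big).$$

Summing over at most $2L$ phases proves Theorem 1. ∎

## Appendix B: Proof of Theorem 3

For general $\phi$ we lose part 3 of Lemma 5. We therefore drop the small coordinates as well and treat all dropped coordinates as misspecification.

Redefine

$$\epsilon=\frac{6L^2\big(\Psi(n)+\sqrt{kn}\big)}{n},\qquad\xi=60\sqrt r\,L\epsilon,$$

and define $\gamma,z_0,\nu,s$ from this $\epsilon$ as before. Lemmas 1–4 do not involve $\epsilon$. The proofs of parts 1 and 2 of Lemma 5, and of (13), are unchanged. When $\nu\ge k$ the algorithm proceeds as before, and (13) gives accuracy $\xi$.

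Suppose $\nu<k$. After Probe, use $b_j(x)=|x_j|/\sqrt{\lambda_j}$ for $j\in\mathcal J$. Lemma 5 applies by (7), since $w_j\ge1$. Redefine

$$\bar x=x^{\mathcal M}+x^{\rm lg}.$$

The medium $b_j$ sum to at most $2\epsilon$. The relevant small $b_j$ with $j\in\mathcal J$ sum to at most $k\cdot\epsilon/k$. The relevant coordinates in $\mathcal U\setminus\mathcal J$ have $\sum|x_j|/\sqrt{\lambda_j}\le k/\sqrt{dn}\le\epsilon/24$. On the event of Lemma 4, therefore,

$$|(x-\bar x)^\top\theta|\le\sqrt6\,(3+\tfrac1{24})\epsilon\le8\epsilon. \tag{15}$$

Next we build a second list without playing. Run Design on $\{\bar x:x\in\mathcal A\}$. Let $\bar V=I+\sum\bar a\bar a^\top$, summed over this list, and define $\bar Q$ from $\bar V$ and the now fixed set $\mathcal M$. While some $x\in\mathcal A$ has $\|\bar x\|^2_{\bar Q}>6rL/n$, append $\bar x$ and update both matrices.

By Lemma 1 and (6), each addition raises $\Phi(\bar V)$ by more than $3rL/n$. The potential is nonnegative because $\bar V\succeq I$, and it obeys (9) while the list has at most $2n$ entries. So there are fewer than $n$ additions.

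Play $\mathcal G$ to obtain $\check\theta$. For each entry $\bar a$ of the second list, play a corresponding action $a$, and set $\hat\theta=\bar V^{-1}\sum y_a\bar a$. The whole phase lasts at most $4n$ rounds.

Before these plays, group $\mathcal A\cup\{0\}$ by the second label of Lemma 6. Choose one center in each group, taking $0$ for its own group. There are at most $e^{3Ls}$ centers. If $v$ is the center of $x$, then

$$\|\bar x-\bar v\|^2_{\bar V^{-1}}\le\|\bar x-\bar v\|_{\bar Q}^2+\|x^{\rm lg}-v^{\rm lg}\|_2^2\le\frac{24rL}{n}+\frac1n\le\frac{25rL}{n}.$$

Define $\hat\mu$ by (4) and decompose its error as in (14). The first term is at most $6L\epsilon$ as before, and the last two total at most $16\epsilon$ by (15). For the second, Lemma 2 with $\Lambda=I$, $\zeta=8\epsilon$ and $\beta=(2k+1)L$ gives, simultaneously over $\mathcal A$, the bound

$$5\sqrt{rL/n}\,\big(\sqrt k+\sqrt{6kL}+8\epsilon\sqrt{2n}\big)\le65\sqrt{rL}\,\epsilon.$$

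Here we used $\epsilon\sqrt n\ge6L^2\sqrt k$. The total is at most $\xi$, with the same failure probability as in Lemma 7.

Finally, $n\xi=360L^3(\sqrt r\,\Psi(n)+\sqrt{krn})$, so the argument of Section A.6 proves the theorem. ∎

## Appendix C: Proofs of the Lower Bounds

Throughout this appendix the noise is independent standard Gaussian.

### C.1 A search problem

Take $m$ disjoint blocks of $N\ge2$ coordinates. An action has a single $1$ in each block and zeros elsewhere. Each block has one hidden coordinate of weight $z$, chosen uniformly and independently, and all other weights are zero. A hidden coordinate that is played is marked independently with probability $p$. Nothing else is marked.

**Lemma 8.** *In this problem every algorithm has*

$$\mathbb ER_T\ge\frac{mz}{128}\min\Big\{T,\frac{N}{z^2+p}\Big\}.$$

*Proof.* Let $t_0=\min\{T,\lfloor N/(8(z^2+p))\rfloor\}$. If $t_0=0$, the expected regret of the first round is at least $mz/2$, which suffices.

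Otherwise, fix a block and condition on the hidden coordinates of the other blocks. Let $N_i$ count the plays of coordinate $i$ of this block in the first $t_0$ rounds. Consider three laws for these rounds:

- $P_i$, under which $i$ is hidden.
- $P_i'$, which has the same rewards but no marks in this block.
- $P_0$, which has zero weights and no marks in this block.

On histories with no mark in the block, $dP_i=(1-p)^{N_i}dP_i'$. The chain rule gives $\mathrm{KL}(P_0\|P_i')=z^2\mathbb E_0N_i/2$.

The variable $F=(1-N_i/t_0)(1-p)^{N_i}$ lies in $[0,1]$ and is at least $1-N_i/t_0-pN_i$. By Pinsker's inequality,

$$\mathbb E_i[1-N_i/t_0]\ge\mathbb E_i'F\ge1-\frac{\mathbb E_0N_i}{t_0}-p\,\mathbb E_0N_i-\frac z2\sqrt{\mathbb E_0N_i}.$$

Since $\sum_iN_i=t_0$, the average of the right side over $i$ is at least

$$1-\frac1N-\frac{pt_0}N-\frac z2\sqrt{\frac{t_0}N}\ge\frac12-\frac18-\frac1{2\sqrt8}\ge\frac18.$$

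Each block thus contributes at least $zt_0/8$ to the regret, and $t_0\ge\frac1{16}\min\{T,N/(z^2+p)\}$. ∎

### C.2 Proof of Theorem 2

Given $k\le D\le d$ and $0<z\le1$, take $m=\min\{k,\lfloor D/2\rfloor,\lfloor1/z\rfloor\}$ and $N=\lfloor D/m\rfloor\ge2$. The parameter is $k$-sparse and the mean rewards lie in $[0,1]$. Also $mN\ge D/2$ and $mz\ge\min\{kz/3,1/2\}$. Lemma 8 gives

$$\mathbb ER_T\ge\frac1{384}\min\Big\{T,\ kTz,\ \frac{Dz}{z^2+p}\Big\}. \tag{16}$$

First take $D=d$ and $p=\phi(z)$, which satisfies Assumptions 2 and 3. Values $z>1$ contribute at most $d$ to (2), and $z=1$ in (16) already gives $c\min\{T,d\}$. Hence $R_T^*\ge c\min\{T,\Psi(T)\}$.

Next take $D=\max\{k,k'\}\ge r/2$, and let the user mark all $mN$ block coordinates in every round. Assumption 2 holds for every $\phi$, and if $D=k'$ so does Assumption 3. If $D=k$, subtract $z/2$ from all $mN\le k$ block weights. Every marked feature is then relevant, and all rewards shift by the known constant $mz/2$.

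In either case the marks carry no information, so (16) holds with $p=0$. Choosing $z=\min\{1,\sqrt{D/(kT)}\}$ gives $R_T^*\ge c\min\{T,\sqrt{krT}\}$. The two bounds together prove the theorem. ∎

### C.3 Proof of Theorem 4

In (2), values $z\le\tau$ contribute at most $k\tau T$. Values $z>\tau$ contribute at most $dz/(z^2+1)\le d/2$. This proves the bound on $\Psi$.

Let $h=\lfloor k/2\rfloor$ and $N=\lfloor d/h\rfloor-1\ge d/k\ge2$. There exist $u_1,\dots,u_N\in\{\pm1\}^h$ with

$$|u_a^\top u_b|\le2\sqrt{h\log N}\qquad\text{for }a\ne b.$$

Indeed, for random signs each pair fails with probability at most $2/N^2$ by Hoeffding's inequality, and there are fewer than $N^2/2$ pairs.

Form groups $0,1,\dots,N$ of $h$ coordinates each. For $a\in[N]$, the action $x_a$ equals $u_a$ on group $0$ and zero on group $a$. On each group $b\notin\{0,a\}$, all its entries equal $-u_a^\top u_b/h$. Any remaining coordinates are zero.

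For $b\in[N]$, the parameter $\theta^b$ equals $(z/h)u_b$ on group $0$, has all entries $z/h$ on group $b$, and is zero elsewhere. Here

$$z=\min\Big\{1,\ \frac{\tau h^{3/2}}{2\sqrt{\log N}},\ \sqrt{\frac NT}\Big\}.$$

This parameter has $2h\le k$ nonzero entries. When $a\ne b$, the contributions of groups $0$ and $b$ cancel, so

$$x_a^\top\theta^b=z\,\mathbf 1\{a=b\}.$$

Every feature outside group $0$ contributes at most $2z\sqrt{\log N}/h^{3/2}\le\tau$ in absolute value to any action. A user who always marks exactly group $0$ therefore satisfies Assumptions 2 and 3 with $k'=0$, and reveals nothing about $b$.

For uniform $b$, this is the problem of Lemma 8 with $m=1$ and $p=0$. Since $z^2\le N/T$, the expected regret is at least $zT/128$. Substituting $h\ge k/3$ and $d/k\le N\le d$ completes the proof. ∎
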